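\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fsum}{f_{\mathrm{sum}}}
\DeclareMathOperator{\node}{node}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Node-Private Gradient Descent\\ with Noise Below the Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
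\maketitle
\pagestyle{plain}

\begin{abstract}
When every training example involves two people, a dataset is a graph, and protecting a person means protecting a node. Existing node-private algorithms for gradient descent fix a degree bound $D$ and add noise proportional to $D$. This is the right amount if the gradients at a node all point the same way. When they partly cancel, removing the node changes the total gradient by much less. Algorithms for users with disjoint data exploit such cancellation by clipping each user's summed gradient, but their analysis fails when users share examples.

We show how to exploit cancellation under full node privacy. Our main result is a polynomial-time, $\Delta$-Lipschitz extension of the sum of signed edge weights. Like the extension of Bobocea and Smith (2026), it is exact for weights in $[-1,1]$ and degrees up to $\Delta$. It is also exact under a deterministic spectral condition, which independent mean-zero weights meet for degrees up to order $\Delta^2/\log n$. The extension yields gradient descent with node-level Gaussian privacy and noise scaled to the spectral bound. For approximate privacy, we give a second method that takes linear time per step. Over a broad range of parameters, it adds only $1+o(1)$ times the noise needed if each node's centered gradient sum were promised to be small. On independent examples, our methods reduce the noise from order $D$ to order $\sqrt D$, up to a logarithmic factor.
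\end{abstract}

\section{Introduction}
\label{sec:intro}

Differentially private (DP) training \cite{DMNS06} hides each person's contribution by adding noise to gradients. The amount of noise is set by a bound on how far one person can move the gradient, so the accuracy of the model depends on how tight a bound the algorithm can enforce.

We consider data such as messages or payments, in which an example belongs to two people and a person takes part in many examples. The people are the nodes of a graph, and the examples are its edges. \emph{Node-level} DP \cite{BBDS13,KNRS13,CZ13} hides a node together with all of its edges. Ganesh et al.~\cite{GMMSW25} studied training in this setting when the graph structure is public. Aden-Ali et al.~\cite{ASSSU26} and Bobocea and Smith~\cite{BS26} removed that assumption. All three works bound a node's influence by counting its edges: if gradients have norm at most 1 and degrees are at most $D$, then one node moves the gradient sum by at most $D$.

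To see what this bound gives away, let $x_e$ be the gradient on edge $e$. Removing a node $v$ changes the total by exactly the \emph{node sum} $r_v=\sum_{e\ni v}x_e$. For $D$ independent mean-zero unit vectors, $r_v$ has norm about $\sqrt D$. If users had disjoint data, we could clip each $r_v$ to a radius $\Delta\ll D$ and scale the noise to $\Delta$ \cite{MRTZ18}. In a graph, however, inserting $v$ also changes the sums at its $D$ neighbors. After clipping, those changes need not cancel.

\subsection{Contributions \& Results}

Bobocea and Smith construct a function that is $D$-Lipschitz on all graphs with weights in $[-1,1]$ and equals the total weight when the maximum degree is at most $D$ \cite[Theorem~4]{BS26}. From it they obtain gradient descent with node-level Gaussian DP (GDP) and noise proportional to $D$ \cite[Theorem~5]{BS26}. We strengthen both results so that they account for cancellation.

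\paragraph{Technical contribution: A Two-Player Extension}
For every $\Delta>0$, we construct a polynomial-time function $F_\Delta$ that is $\Delta$-Lipschitz on all graphs with real weights (Theorem~\ref{thm:extension}). It equals the total weight if the absolute weights at each node sum to at most $\Delta$, which covers the case treated in \cite{BS26}. It also equals the total weight whenever
\[
\max_v|r_v|+\tfrac12\|X\|_{\mathrm{op}}\le\Delta,
\]
where $X$ is the weighted adjacency matrix. This condition does not mention degrees. Independent mean-zero weights in $[-1,1]$, on any $n$-node graph of maximum degree $D$, are summed exactly with high probability for $\Delta=O(\sqrt{D\log n})$. No function achieves this with Lipschitz constant $o(\sqrt D)$.

The construction of \cite{BS26} treats positive and negative edges separately, so it cannot see cancellation. We keep the edges together and define $F_\Delta$ as the value of a game. One player wants the total weight to be small and the other wants it to be large. Either may delete a node by paying $\Delta$. Since both can delete a newly inserted node, the insertion moves the value by at most $\Delta$ in either direction. This argument survives a semidefinite relaxation of the strategies, and the relaxation makes the value computable.

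\begin{table*}[t]
\centering
\caption{Noise per coordinate of the gradient sum, in units of $\sqrt T/\mu$. Here $\Lambda$ is the logarithmic factor in \eqref{eq:params}. The last two rows concern graphs with $m$ edges and maximum degree at most $D$, under the conditions in Sections~\ref{sec:center}--\ref{sec:privacy}.}
\label{tab:results}
\begin{tabular}{lllll}
\toprule
Method & Promise for accuracy & Noise & Node-level privacy & Time per step\\
\midrule
\cite{ASSSU26,BS26} & maximum degree $\le D$ & $\Theta(D)$ & $\mu$-GDP & $\widetilde O(d^2|E|)$\\
\textsc{Sum} & $\spec(x)\le\Delta$ & $\Delta\sqrt{2\Lambda}$ & $\mu$-GDP & polynomial\\
\textsc{Mean} & $\spec(x-\bar x)\le\Delta$ & $O(\Delta\sqrt\Lambda)$ & $(\mu,\delta)$-GDP & polynomial\\
\textsc{Clip} & $\node(x-\bar x)\le\Delta$ & $(1+o(1))\Delta$ & $(\mu,\delta)$-GDP & $O(d(|V|+|E|))$\\
\bottomrule
\end{tabular}
\end{table*}

\paragraph{Gradient Descent}
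Table~\ref{tab:results} lists three gradient estimators. The quantity $\node(x)$ is the largest norm of a node sum, and $\spec(x)$ is a vector version of the spectral quantity above. Each estimator gives an algorithm that is private on all graphs and for all losses. When the stated promise holds, the algorithm coincides with ordinary noisy gradient descent, with high probability. Neither statement assumes anything about how the data were generated.

The first estimator applies $F_\Delta$ in a random frame. The second also subtracts the mean gradient $\bar x$, so that a direction common to all gradients does not count against the promise. The third works directly with Euclidean vectors, reads each gradient once, and has the optimal leading constant. The last two use a private test and may abstain on inputs that violate their promise.

\paragraph{Independent Examples}
For i.i.d.\ examples, the centered promises hold along the whole trajectory with $\Delta=\widetilde O(\sqrt D)$, on every graph of maximum degree $D$ (Theorem~\ref{thm:iid}). For convex Lipschitz losses in dimension $d$ on a graph with $m$ edges, we obtain a polynomial-time, node-level $\mu$-GDP algorithm with excess population loss
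\[
O\Big(\frac1{\sqrt m}+\frac{\sqrt{dD}\,\log n}{\mu m}\Big).
\]
The corresponding second term in \cite[Table~3]{ASSSU26} is $\sqrt d\,D/(\mu m)$. Our bound applies whenever that term is at most a small multiple of $1/\sqrt{\log n}$.

\subsection{Definitions}
\label{sec:defs}

Let $\Phi$ be the standard normal distribution function.

\begin{definition}[{\cite{DRS22}}]
Random variables $Y,Y'$ are \emph{$\mu$-close} if every event $S$ satisfies $\Pr[Y\in S]\le\Phi(\Phi^{-1}(\Pr[Y'\in S])+\mu)$. A mechanism $\cM$ is \emph{$\mu$-GDP} if its outputs on neighboring inputs are $\mu$-close.
\end{definition}

Closeness is symmetric, obeys the triangle inequality, and is preserved by postprocessing. We call $\cM$ \emph{$(\mu,\delta)$-GDP} if, for all neighbors $G,G'$, there are $\mu$-close variables $Y,Y'$ within total variation distance $\delta$ of $\cM(G),\cM(G')$, respectively. We rely on two known results.

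\begin{theorem}[{\cite{DRS22}}]
\label{thm:gdp}
(i) The distributions $\cN(a,\sigma^2I)$ and $\cN(a',\sigma^2I)$ are $(\|a-a'\|_2/\sigma)$-close. (ii) An adaptive composition of $\mu_i$-GDP mechanisms is $(\sum_i\mu_i^2)^{1/2}$-GDP. (iii) If $Y,Y'$ are $\mu$-close, $\delta\in(0,1)$, and $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$, then $\Pr[Y\in S]\le e^\varepsilon\Pr[Y'\in S]+\delta$ for every event $S$.
\end{theorem}

In particular, $(\mu,\delta)$-GDP implies $(\varepsilon,(2+e^\varepsilon)\delta)$-DP for this $\varepsilon$.

\begin{theorem}[{\cite[Theorems 4.1 and 7.1]{Tropp12}}]
\label{thm:tropp}
Let $Y_i$ be a finite martingale difference sequence of symmetric $p\times p$ matrices. Suppose $Y_i^2\preceq B_i$ for fixed matrices $B_i$ with $\|\sum_iB_i\|_{\mathrm{op}}\le v$. Then for $t>0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le p\,e^{-t^2/(8v)}.
\]
If the $Y_i$ are fixed matrices multiplied by independent uniform signs, then $8v$ may be replaced by $2v$.
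\end{theorem}

\subsection{Node Privacy and Node Sums}
\label{sec:nodeDP}

A dataset is a simple graph $(V,E)$ with an example $z_e$ on each edge. Two datasets are \emph{neighbors} if one arises from the other by inserting a node with arbitrary incident edges and examples. A function is \emph{$\Delta$-Lipschitz} if its values on neighbors differ by at most $\Delta$. Vector norms are Euclidean, and $\Pi_a$ denotes projection onto the ball of radius $a$ about the origin.

For edge weights $x\colon E\to\R^d$, write $\fsum(x)=\sum_ex_e$ and $\bar x=\fsum(x)/|E|$. We write $x-c$ for the weights $x_e-c$. Let $M(x)$ be the $d|V|\times|V|$ matrix with $d\times1$ blocks
\[
M_{vv}=r_v=\sum_{e\ni v}x_e,\qquad M_{uv}=-\tfrac12x_{\{u,v\}},
\]
where the blocks for non-edges are zero. We measure cancellation by two seminorms,
\[
\node(x)=\max_v\|r_v\|,\qquad \spec(x)=\|M(x)\|_{\mathrm{op}}.
\]
If the maximum degree is at most $D$, then bounding the diagonal and off-diagonal parts separately gives
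\begin{equation}
\label{eq:crude}
\node(x)\le\spec(x)\le\tfrac32D\max_e\|x_e\|.
\end{equation}

We can also write $M(x)=\sum_eN_e\otimes x_e$. For $e=\{u,v\}$, the matrix $N_e$ has entries 1 at $(u,u)$ and $(v,v)$, entries $-\frac12$ at $(u,v)$ and $(v,u)$, and zeros elsewhere. If $P_e$ is the coordinate projection onto $\{u,v\}$, then
\begin{equation}
\label{eq:variance}
N_e^2\preceq\tfrac94P_e,\qquad \sum_eP_e\preceq D\,I.
\end{equation}

\subsection{Related Work}
\label{sec:related}

\paragraph{Node-Private Training}
The closest works are \cite{ASSSU26,BS26}. Aden-Ali et al.\ give a greedy extension for nonnegative weights and lift it to vectors with Kashin representations. They also give a randomized projection onto bounded-degree graphs. Bobocea and Smith obtain the constant $D$ for signed weights and implement the resulting algorithm. Both works aim to match the noise used under a promised degree bound \cite{GMMSW25}. Our first two estimators follow their plan of applying a scalar extension to each coordinate of a frame.

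\paragraph{Extensions and Graph Statistics}
Efficient extensions for nonnegative sums go back to \cite{KNRS13,CZ13}. Charging a single optimizer for deleting nodes is an established device \cite{CZ13,MKLZ26}; our second player is what handles signs. General black-box methods \cite{CD20,LRSS25} handle non-monotone functions by examining many subsets of the input, and do not run in polynomial time in general.

Cancellation has been used to estimate the edge density of random graphs, first inefficiently \cite{BCSZ18} and later by smooth sensitivity \cite{SU19} and sum-of-squares relaxations \cite{CDHS24}. Sealfon and Ullman \cite{SU19} count edges with error $O(\Delta/\varepsilon+1/\varepsilon^2)$ when all degrees are within $\Delta$ of their average. Our linear-time estimator adapts their way of counting outlying nodes to vector weights. A related test appears in \cite{JSW24}.

\paragraph{User-Level Privacy with Disjoint Data}
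Square-root savings are known when users do not share examples \cite{Levy21,BSun23,AL24}. We borrow three ideas from that line of work: random rotations, one test shared by all iterations, and the use of privacy to control adaptively chosen iterates. The test is a form of propose-test-release \cite{DL09}.

\section{Methods}
\label{sec:method}

\begin{algorithm}[t]
\caption{Gradient Descent with a Stable Estimator}
\label{alg:gd}
\small
\begin{algorithmic}[1]
\REQUIRE Dataset $(V,E,z)$, closed convex set $\Theta\ni0$, rounds $T$, step size $\eta$, noise $\sigma$, estimator $\Est$, optional guard $q$
\STATE $\theta_1\gets0$
\FOR{$t=1$ \TO $T$}
\STATE $x_t(e)\gets\Pi_1\nabla\ell(\theta_t;z_e)$ for each $e\in E$
\STATE $\tilde g_t\gets\Est(x_t)+\cN(0,\sigma^2I_d)$
\STATE $\theta_{t+1}\gets$ the projection of $\theta_t-\eta\tilde g_t$ onto $\Theta$
\ENDFOR
\IF{$q$ is given and $\max_tq(x_t)+\cN(0,(\gamma\mu)^{-2})>\frac{k-1}2$}
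\RETURN $\bot$
\ENDIF
\RETURN $\theta_1,\dots,\theta_{T+1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:gd} is the common outer loop. We first present the scalar extension, then the three estimators, and finally the privacy proof.

The public parameters are positive integers $n,m,D$ with $D\le n$, a threshold $\Delta\ge1$, a budget $\mu>0$, and numbers $\beta,\gamma,\delta\in(0,1)$. Here $\beta$ is a failure probability, and $\gamma$ controls the share of the budget spent on the test. Set
\begin{equation}
\label{eq:params}
\Lambda=\ln\frac{8n^3dT}{\beta},\qquad
k=1+\Big\lceil\frac{\sqrt{8\ln(1/\delta)}}{\gamma\mu}\Big\rceil.
\end{equation}
A graph is \emph{admissible} if it has at most $n$ nodes, at least $m$ edges, and maximum degree at most $D$. Admissibility matters only for accuracy.

\subsection{Extension}
\label{sec:extension}

A random rule for deleting nodes determines a matrix $A$, where $A_{uv}$ is the probability that both $u$ and $v$ survive. We relax the set of such matrices. Let $\cK_V$ consist of the symmetric matrices $A\in\R^{V\times V}$ that satisfy, with $a$ denoting the diagonal of $A$,
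\[
A\succeq aa^\top,\qquad A_{uv}\ge\max\{0,\,a_u+a_v-1\}\quad(u\ne v).
\]
Write $\cost(A)=\sum_v(1-a_v)$, and $A_e=A_{uv}$ for $e=\{u,v\}$. For scalar weights $x$, define
\begin{align*}
\Gamma_x(A,B)&=\sum_ex_eA_eB_e+\Delta\cost(A)-\Delta\cost(B),\\
F_\Delta(x)&=\min_{A\in\cK_V}\max_{B\in\cK_V}\Gamma_x(A,B).
\end{align*}
Neither player gains by deleting nodes if $\Delta$ is at least the seminorm
\[
\rho(x)=\sup_{A\in\cK_V,\ \cost(A)>0}\frac{|\sum_ex_e(1-A_e)|}{\cost(A)}.
\]

\begin{theorem}
\label{thm:extension}
For every $\Delta>0$, the following hold.
\begin{enumerate}
\item $F_\Delta$ is $\Delta$-Lipschitz on all graphs with real weights, and is nondecreasing in each weight.
\item $F_\Delta(x)=\fsum(x)$ whenever $\rho(x)\le\Delta$. Moreover,
\[
\rho(x)\le\min\Big\{\max_v\sum_{e\ni v}|x_e|,\ \spec(x)\Big\}.
\]
\item $F_\Delta(x)$ can be computed to additive error $\xi$ in time polynomial in the input size and $\log(1/\xi)$.
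\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:extension}.
\end{proof}

As is customary with Gaussian noise, we describe algorithms in exact real arithmetic, and we treat $F_\Delta$ in the same way. Using $\xi$-approximations adds $2\xi$ to its Lipschitz constant.

By Theorem~\ref{thm:tropp} and \eqref{eq:variance}, independent mean-zero weights in $[-1,1]$ on an admissible graph satisfy
\[
\spec(x)\le\sqrt{18D\ln(2n/\beta)}
\]
with probability at least $1-\beta$. The next two observations show that there is little room to improve on this.

\emph{The square root is necessary.} Suppose an $L$-Lipschitz function equals $\fsum$ with probability at least $0.9$ on uniformly random signs, and some node $v$ has degree $D$. By the Paley--Zygmund inequality, $|r_v|\ge\sqrt D/3$ with probability greater than $1/4$. Negating the signs at $v$ preserves the distribution. Hence, for some signs with $|r_v|\ge\sqrt D/3$, the function is exact both before and after the negation. The two graphs are at node distance 2 and their sums differ by $2|r_v|$, so $L\ge\sqrt D/3$.

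\emph{Small node sums alone do not suffice.} Take a clique on $j$ nodes with weights $-1$, and give each of these nodes $j-1$ pendant edges of weight $+1$. The maximum degree is $D=2(j-1)$, every node sum is 0 or 1, and the total weight is $jD/4$. Deleting the $j$ clique nodes removes every edge. So a function that is exact whenever $\node(x)\le1$ and the degrees are at most $D$ has Lipschitz constant at least $D/4$.

\subsection{Random Frames}
\label{sec:frames}

A Kashin representation is nonlinear and need not preserve cancellation, so we use a linear map. Let $d'\in[d,2d)$ be a power of two. Form $U\in\R^{d\times d'}$ from the first $d$ rows of the orthogonal Walsh--Hadamard matrix, multiplying each row by an independent uniform sign. Then $UU^\top=I_d$. For each column $u_j$ of $U$, define scalar weights $x^{(j)}_e=\langle u_j,x_e\rangle$. Put $\tau=\Delta\sqrt{2\Lambda/d'}$.

\begin{lemma}
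\label{lem:frame}
If $|V|\le n$ and $\spec(x)\le\Delta$, then with probability at least $1-\beta/T$, every $j$ satisfies $\spec(x^{(j)})\le\tau$.
\end{lemma}
\begin{proof}
Let $M_i$ be the matrix $M(\cdot)$ of the $i$th coordinate of $x$. Then $\sum_iM_i^2=M(x)^\top M(x)$ has norm at most $\Delta^2$. For each $j$, the matrix $M(x^{(j)})$ is a sum of the matrices $M_i/\sqrt{d'}$ with independent uniform signs. By Theorem~\ref{thm:tropp}, its norm exceeds $\tau$ with probability at most $2ne^{-\Lambda}$. Take a union bound over $j$.
\end{proof}

Our first estimator draws a fresh $U$ at each call and returns
\[
\textsc{Sum}(x)=U\big(F_\tau(x^{(1)}),\dots,F_\tau(x^{(d')})\big)^\top.
\]
For every $U$, its Lipschitz constant is at most $\tau\sqrt{d'}=\Delta\sqrt{2\Lambda}$. On the event in Lemma~\ref{lem:frame}, it equals $UU^\top\fsum(x)=\fsum(x)$.

\subsection{Centering}
\label{sec:center}

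Away from a stationary point, gradients share a common component and node sums can be of order $D$. We therefore estimate the mean $\bar x$, and ask for cancellation only in $x-\bar x$. The resulting estimators are stable near inputs that meet this promise. A second statistic, the guard, detects inputs that are too far away.

\begin{definition}
A pair of functions $(\Est,q)$ is an \emph{$(s,k)$-guarded estimator} if all neighbors $x,x'$ with weights in the unit ball satisfy the following.
\begin{enumerate}
\item $|q(x)-q(x')|\le1$.
\item If $q(x),q(x')\le k$, then $\|\Est(x)-\Est(x')\|\le s$.
\end{enumerate}
The pair is \emph{exact} on $x$ if $q(x)\le0$ and $\Est(x)=\bar x$.
\end{definition}

The function $c\mapsto F_{2\tau}(x^{(j)}-c)$ is nonincreasing. On good inputs, it crosses zero at the mean with slope $-|E|$. The estimator \textsc{Mean} returns a smoothed version of this crossing point in each coordinate of a fresh frame.

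\begin{theorem}
\label{thm:mean}
Let $m\ge8kD$. For every $U$, \textsc{Mean} is a polynomial-time $(s,k)$-guarded estimator with $s=8\Delta\sqrt{2\Lambda}/m$. On an admissible graph with weights in the unit ball and $\spec(x-\bar x)\le\Delta$, it is exact with probability at least $1-\beta/T$.
\end{theorem}
\begin{proof}
The construction and proof are in Appendix~\ref{app:mean}.
\end{proof}

\subsection{Node Clipping}
\label{sec:clip}

With a guard, we can also work with node sums alone. The idea is to subtract from the total the amount by which each node sum exceeds the clipping radius. An inserted node then contributes only its clipped sum. It changes the correction at another node only if that node is being clipped, and the guard limits the number of such nodes to $k$. The estimator \textsc{Clip} combines this idea with centering.

\begin{theorem}
\label{thm:clip}
Let $k\le D$ and $m\ge8kD$. Then \textsc{Clip} is a deterministic $(s,k)$-guarded estimator with
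\[
s=\frac{\Delta+4kb}{m-2kD},\qquad b=6+\frac{16D^2}{m}.
\]
It is exact on every admissible graph with $\node(x-\bar x)\le\Delta$. It runs in time $O(d(|V|+|E|))$ on all inputs. Given the degrees, it needs one pass over the gradients and $O(d|V|)$ memory.
\end{theorem}
\begin{proof}
The construction and proof are in Appendix~\ref{app:clip}.
\end{proof}

\subsection{Privacy Analysis}
\label{sec:privacy}

\begin{theorem}
\label{thm:privacy}
The following hold for every loss function.
\begin{enumerate}
\item With \textsc{Sum}, no guard, and $\sigma=\Delta\sqrt{2\Lambda T}/\mu$, Algorithm~\ref{alg:gd} is node-level $\mu$-GDP.
\item With an $(s,k)$-guarded estimator and $\sigma=s\sqrt T/(\mu\sqrt{1-\gamma^2})$, it is node-level $(\mu,\delta)$-GDP.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix neighbors $G,G'$ and condition on the frames, which are independent of the data. At any given iterate, the two graphs of gradients are neighbors. In the first case, each step is therefore $(\mu/\sqrt T)$-GDP, and composition gives the claim.

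For the second case, consider a modified algorithm defined on the two inputs $G,G'$. Before each step, it evaluates the guard of \emph{both} graphs at the current iterate. If either value exceeds $k$, it stops and outputs $\bot$. This decision is the same function of the iterate for both inputs. Every step that is executed has sensitivity at most $s$, so the $T$ steps together are $\mu\sqrt{1-\gamma^2}$-GDP. Given the iterates, $\max_tq(x_t)$ has sensitivity at most 1, so the test is $\gamma\mu$-GDP. The modified outputs on $G$ and $G'$ are thus $\mu$-close.

Now run the original and modified algorithms on the same input with the same coins. Their outputs differ only if the modified one stops and the original one passes its test. If the modified one stops, then the original run has $\max_tq(x_t)>k-1$. Passing then requires the independent test noise to be below $-(k-1)/2$. This has probability at most $\exp(-\gamma^2\mu^2(k-1)^2/8)\le\delta$.
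\end{proof}

For \textsc{Clip}, suppose that $\Delta\le D$ and
\[
(1+D^2/m)\big(1+\sqrt{\ln(1/\delta)}/\mu\big)=o(\Delta).
\]
Letting $\gamma\to0$ slowly gives $\sigma=(1+o(1))\Delta\sqrt T/(\mu m)$.

This matches the Gaussian mechanism on inputs that are \emph{promised} to be admissible and to satisfy $\node(x-\bar x)\le\Delta$. Indeed, start with a matching of $m$ edges of weight zero and $\lfloor\Delta\rfloor$ isolated nodes. Insert a node joined to the isolated nodes by edges that all carry the same unit vector. Both graphs meet the promise, and their means differ by $(1-o(1))\Delta/m$.

\section{Accuracy Results}
\label{sec:results}

\subsection{Arbitrary Examples}

The \emph{reference run} is Algorithm~\ref{alg:gd} with the same noise, no test, and the estimator replaced by its target. The target is $\fsum(x_t)$ for \textsc{Sum}, and $\bar x_t$ for \textsc{Mean} and \textsc{Clip}. Thus the reference run is ordinary noisy gradient descent with clipped gradients.

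\begin{theorem}
\label{thm:accuracy}
Fix one of the three estimators and a dataset with at most $n$ nodes. For \textsc{Mean} and \textsc{Clip}, assume that the graph is admissible and that the parameters satisfy Theorem~\ref{thm:mean} or~\ref{thm:clip}, respectively. Let $p$ be the probability that the reference run violates the estimator's promise in Table~\ref{tab:results} at some step. Then the output of Algorithm~\ref{alg:gd} is within total variation distance $p+\beta+\delta$ of the reference run. For \textsc{Sum}, the term $\delta$ is absent.
\end{theorem}
\begin{proof}
Use the same gradient noise in both runs. The reference iterates are independent of the frames. So, except with probability $p+\beta$, the estimator is exact at all $T$ reference iterates. On that event, the runs coincide by induction and every guard value is at most 0. The test then fails with probability at most $\delta$.
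\end{proof}

\subsection{Independent Examples}

The gradients at an iterate are not independent, because the iterate depends on the data. The noise in the reference run keeps this dependence small.

\begin{theorem}
\label{thm:iid}
Suppose the graph is admissible, $m\ge D$, and the examples are i.i.d. Let $\Delta=24\sqrt{D\Lambda}$ and $\sigma\ge\Delta\sqrt T/m$. For every loss, with probability at least $1-\beta$, the reference run with target $\bar x_t$ satisfies $\spec(x_t-\bar x_t)\le\Delta$ at every step.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:iid}.
\end{proof}

When $\mu\le1$, both \textsc{Mean} and \textsc{Clip} meet the condition on $\sigma$. By \eqref{eq:crude}, the conclusion implies both of their promises.

\begin{corollary}
\label{cor:sco}
Let $\Theta$ be the unit ball, and let each $\ell(\cdot\,;z)$ be convex with subgradients of norm at most 1. Let $\mu\le1$, $2\le m\le n^2$, and $\delta\le1/m$. There are an absolute constant $C$ and polynomial-time algorithms, private on all graphs, with the following expected excess population loss on admissible graphs with i.i.d.\ examples.
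\begin{enumerate}
\item If $m\ge CD\sqrt{\ln(1/\delta)}/\mu$, a node-level $(\mu,\delta)$-GDP algorithm achieves
\[
O\Big(\frac1{\sqrt m}+\frac{\sqrt{dD}\,\ln n}{\mu m}\Big).
\]
\item If $m\ge CD\sqrt{d\ln n}/\mu$, a node-level $\mu$-GDP algorithm achieves the same bound.
\item If $m\ge D^2/2$ and $D\ge C\ln(1/\delta)/\mu^2$, a node-level $(\mu,\delta)$-GDP algorithm achieves the bound with $\sqrt{\ln n}$ in place of $\ln n$, using linear time per step.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:sco}.
\end{proof}

Disjoint stars with $D$ leaves encode users who each hold $D$ examples. The user-level lower bound of Levy et al.~\cite{Levy21} therefore shows that this rate is optimal up to logarithmic factors, in the worst case over admissible graphs.

\section{Discussion}
\label{sec:discussion}

A degree bound is only one way to limit a node's influence. Our results show that node-private algorithms can scale their noise to the sums of gradients at the nodes, and that these sums can be smaller by a factor of nearly $\sqrt D$.

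The gain has costs. Our extension takes polynomial time, whereas that of \cite{BS26} takes quasilinear time. The linear-time estimator gives approximate privacy, may abstain, and has an additive term of order $kb$ that dominates when $\mu$ is very small. If there is no cancellation, the random frame loses a factor of order $\sqrt\Lambda$ relative to a Kashin representation. We have not run experiments, and our bounds predict no gain at small constant degrees.

We leave open whether the extension of Theorem~\ref{thm:extension} has a counterpart computable in nearly linear time. We also do not know whether the factor $\sqrt\Lambda$ is needed for vector weights.

\section*{LLM usage considerations}

This paper, including its proofs, was written by a language model (Claude).

\appendices

\section{Extension}
\label{app:extension}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
By the Schur complement, $A\succeq aa^\top$ is equivalent to the linear matrix inequality $\left(\begin{smallmatrix}1&a^\top\\ a&A\end{smallmatrix}\right)\succeq0$. It implies $a_v\ge a_v^2$ and $A_{uv}^2\le a_ua_v$. Hence $\cK_V$ is compact and convex, and its members have entries in $[0,1]$. It contains the all-ones matrix $J$, which is its only member of cost zero. Since $A_eB_e\ge0$, the value $F_\Delta$ is nondecreasing in each weight.

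The payoff is affine in each argument, and $\Gamma_{-x}(A,B)=-\Gamma_x(B,A)$. The minimax theorem therefore gives
\begin{equation}
\label{eq:odd}
F_\Delta(-x)=-F_\Delta(x).
\end{equation}

\emph{Lipschitz constant.} Let $x'$ arise from $x$ by inserting a node $v$, and let $V'=V\cup\{v\}$. Take an optimal $A\in\cK_V$ for $x$ and append a zero row and column. The result $A'$ lies in $\cK_{V'}$, vanishes on every new edge, and has cost $\cost(A)+1$. For any $B'\in\cK_{V'}$, its restriction $B$ to $V$ lies in $\cK_V$ and satisfies $\cost(B)\le\cost(B')$. Thus
\[
\Gamma_{x'}(A',B')\le\Gamma_x(A,B)+\Delta\le F_\Delta(x)+\Delta.
\]
So $F_\Delta(x')\le F_\Delta(x)+\Delta$. Applying this to $-x$ and $-x'$ and using \eqref{eq:odd} gives $F_\Delta(x')\ge F_\Delta(x)-\Delta$.

\emph{Exactness.} If $\rho(x)\le\Delta$, then every $B\in\cK_V$ satisfies
\begin{align*}
\Gamma_x(J,B)&=\fsum(x)-\sum_ex_e(1-B_e)-\Delta\cost(B)\\
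&\le\fsum(x).
\end{align*}
Hence $F_\Delta(x)\le\fsum(x)$. The same argument for $-x$, together with \eqref{eq:odd}, gives equality.

\emph{Bounds on $\rho$.} For $A\in\cK_V$, put $y=\mathbf1-a$ and $Z=A-aa^\top+yy^\top$. Then $Z\succeq0$ and $Z_{vv}=y_v$, so $\operatorname{tr}Z=\cost(A)$. For $u\ne v$, we have $Z_{uv}=A_{uv}+1-a_u-a_v\ge0$, and therefore
\[
0\le1-A_{uv}=y_u+y_v-Z_{uv}\le y_u+y_v.
\]
The two inequalities give
\[
\Big|\sum_ex_e(1-A_e)\Big|\le\sum_vy_v\sum_{e\ni v}|x_e|,
\]
which proves the first bound. The equality gives $\sum_ex_e(1-A_e)=\operatorname{tr}(M(x)Z)$. This has absolute value at most $\spec(x)\operatorname{tr}Z$, which proves the second.

\emph{Running time.} We use \cite[Theorem~4.3.13]{GLS88}. It minimizes a convex function over a convex body to accuracy $\xi$, in time polynomial in the input size and $\log(1/\xi)$. It requires approximate evaluation and membership oracles, an enclosing ball, and an explicit interior ball.

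Consider the matrix with diagonal entries $1/2$ and all other entries $1/4$. There $A-aa^\top=I/4$, and each linear constraint has slack $1/4$. Changing each entry by at most $1/(12|V|)$ changes each entry of $A-aa^\top$, and each slack, by at most $1/(4|V|)$. So the perturbed matrix stays in $\cK_V$, and this provides the interior ball. One application of the cited theorem evaluates the convex function $A\mapsto\max_B\Gamma_x(A,B)$. A second application minimizes it.
\end{proof}

\section{Centering}
\label{app:mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix a coordinate $j$ and write $y=x^{(j)}$. Its weights lie in $[-1,1]$. Put
\[
h=\frac{\tau}{2D},\qquad H=\frac{mh}2\ge2k\tau.
\]
Let $\phi$ agree with $c\mapsto F_{2\tau}(y-c)$ on $h\mathbb Z$, and interpolate linearly in between. By Theorem~\ref{thm:extension}, $\phi$ is nonincreasing, and each value $\phi(c)$ is a $2\tau$-Lipschitz function of the graph. Define
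\begin{align*}
\Est_j&=\frac12\int_{-1-h}^{1+h}\Pi_1\big(\phi(c)/H\big)\,dc,\\
Q_j&=\max_{c\in[-1,1]}\min\{\phi(c-h),\,-\phi(c+h)\},\\
q_j&=(2H-Q_j)/(2\tau).
\end{align*}
The estimator \textsc{Mean} returns $U(\Est_1,\dots,\Est_{d'})^\top$, with guard $q=\max_jq_j$. Each coordinate needs $O(1+1/h)=O(D\sqrt d)$ evaluations of $F_{2\tau}$, followed by elementary operations on a piecewise linear function.

\emph{Stability.} Each $Q_j$ is $2\tau$-Lipschitz, so $q$ is 1-Lipschitz. Suppose $q\le k$ on two neighbors. On each of them, $Q_j\ge2H-2k\tau\ge H$. By monotonicity, the set $\{c:|\phi(c)|<H\}$ then lies in an interval of length $2h$.

Outside the union of these two intervals, both integrands are $\pm1$. They have the same sign, because the two values of $\phi$ differ by at most $2\tau<2H$. Inside the union, the integrands differ by at most $2\tau/H$. Hence $\Est_j$ changes by at most
\[
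\tfrac12\cdot4h\cdot2\tau/H=8\tau/m.
\]
The vector estimate changes by at most $8\tau\sqrt{d'}/m=s$.

\emph{Exactness.} Apply Lemma~\ref{lem:frame} to $x-\bar x$. With probability at least $1-\beta/T$, we have $\rho(y-\bar y)\le\tau$ in every coordinate. The constant weight 1 has $\rho\le D$. So for $|c-\bar y|\le2h$, we have $\rho(y-c)\le2\tau$ and $F_{2\tau}(y-c)=|E|(\bar y-c)$. It follows that
\[
\phi(c)=|E|(\bar y-c)\qquad\text{for }|c-\bar y|\le h.
\]
Taking $c=\bar y$ in the definition of $Q_j$ gives $Q_j\ge|E|h\ge2H$, so $q_j\le0$. The integrand is odd about $\bar y$ on $[\bar y-h,\bar y+h]$. By monotonicity, it equals $1$ to the left of this interval and $-1$ to the right. Thus $\Est_j=\frac12\big((1+\bar y)-(1-\bar y)\big)=\bar y$, and the output is $UU^\top\bar x=\bar x$.
\end{proof}

\section{Node Clipping}
\label{app:clip}

For real numbers $(y_u)_{u\in V}$, let $\ind(y_u)$ be the largest integer $j\ge0$ such that at least $j$ of the numbers exceed $j-1$. Three properties follow from the definition.
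\begin{itemize}
\item If all $y_u\le0$, the index is 0.
\item If the index is at most $k$, then at most $k$ of the numbers exceed $k$.
\item Inserting one number and moving each of the others by at most 1 changes the index by at most 1.
\end{itemize}

\begin{algorithm}[h]
\caption{$\textsc{Clip}(x)$}
\label{alg:clip}
\small
\begin{algorithmic}[1]
\STATE $D'\gets D+k$
\STATE $\lambda_u\gets D'/\max\{D',\deg u\}$ for each node $u$
\STATE $w_e\gets\prod_{u\in e}\lambda_u$ for each edge $e$, and $W\gets\sum_ew_e$
\STATE $c\gets\frac1W\sum_ew_ex_e$
\STATE $r_u\gets\sum_{e\ni u}w_e(x_e-c)$ for each node $u$
\STATE $R\gets\sum_u\res(r_u)$, where $\res(r)=r-\Pi_{\Delta+kb}\,r$
\STATE $q_1\gets\ind(\deg u-D)$
\STATE $q_2\gets\lceil(m-W)/D'\rceil$
\STATE $q_3\gets\ind\big((\|r_u\|-\Delta)/b\big)$
\RETURN $\Est=c-R/W$ and $q=\min\{k+1,\max_iq_i\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
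The estimator is Algorithm~\ref{alg:clip}; if there are no edges, we set $c=\Est=0$. In this proof, $r_u$ denotes the weighted, centered sum defined there. It can be recovered from $\sum_{e\ni u}w_ex_e$, $\sum_{e\ni u}w_e$, and $c$, all of which are accumulated in one pass. Each index is computed by bucket counting. This gives the time and memory bounds.

Under the promise, all $w_e=1$, $W\ge m$, $c=\bar x$, $R=0$, and $q=0$. So the estimator is exact.

For stability, let $G'$ arise from $G$ by inserting $v$. Primes mark quantities computed on $G'$, except that $D'=D+k\le2D$ is a constant. In both graphs, $\sum_{e\ni u}w_e\le D'$ and $\|x_e-c\|\le2$, so $\|r_u\|\le4D$. We always have $|q_1-q_1'|\le1$. We now impose the three guard conditions one at a time.

\emph{Step 1: assume $q_1,q_1'\le k$.} A node $u$ of $G$ has $\lambda_u'\ne\lambda_u$ only if its degree rises by one to a value above $D'$. There are at most $k$ such nodes. Writing $\deg u$ for the degree in $G$, each of them satisfies
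\[
0\le\lambda_u-\lambda_u'=\frac{D'}{\deg u\,(\deg u+1)}\le\frac1{\deg u}\le\frac1k.
\]
Also $|w_e-w_e'|\le\sum_{u\in e}(\lambda_u-\lambda_u')$. Since the graph is simple, summing over edges of $G$ gives
\begin{equation}
\label{eq:weights}
\sum_{e\in E}|w_e-w_e'|\le k,\qquad\sum_{e\in E,\ e\ni u}|w_e-w_e'|\le2
\end{equation}
for every node $u$ of $G$. The old weights can only decrease, and the new edges have total weight at most $D'$. Hence $|W-W'|\le D'$ and $|q_2-q_2'|\le1$.

\emph{Step 2: assume also $q_2,q_2'\le k$.} Then $W,W'\ge m-2kD\ge3m/4$. From $\sum_{e\in E'}w_e'(x_e-c')=0$, we get
\[
W(c'-c)=r_v'+\sum_{e\in E}(w_e'-w_e)(x_e-c').
\]
By \eqref{eq:weights},
\begin{equation}
\label{eq:center}
\|W(c'-c)-r_v'\|\le2k,
\end{equation}
and so $\|c'-c\|\le6D/W\le8D/m$.

For a node $u$ of $G$, the change in $r_u$ has three sources. The old weights contribute at most 4, by \eqref{eq:weights}. A new edge to $v$ contributes at most 2. The new center contributes at most $D'\|c'-c\|\le16D^2/m$. Thus $\|r_u'-r_u\|\le b$, and $|q_3-q_3'|\le1$.

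\emph{Step 3: assume also $q_3,q_3'\le k$.} In each graph, at most $k$ nodes have $\res(r_u)\ne0$. We have the identity
\begin{align*}
W(\Est'-\Est)={}&\big[W(c'-c)-r_v'\big]+\Pi_{\Delta+kb}\,r_v'\\
&-\sum_{u\in V}\big[\res(r_u')-\res(r_u)\big]\\
&+(1-W/W')R'.
\end{align*}
The first term has norm at most $2k$ by \eqref{eq:center}, and the second at most $\Delta+kb$. The map $\res$ is 1-Lipschitz, since it is the identity minus a projection onto a convex set. So the third term has norm at most $2kb$. The last has norm at most $\frac{8D}{3m}\cdot4kD\le11kD^2/m$. Since $2k+11kD^2/m\le kb$, the total is at most $\Delta+4kb$. Dividing by $W\ge m-2kD$ gives $\|\Est'-\Est\|\le s$. This covers all pairs with $q,q'\le k$.

It remains to check that $q$ is 1-Lipschitz on all pairs. If no $q_i$ or $q_i'$ exceeds $k$, the steps above give $|q_i-q_i'|\le1$ for all three indices. Otherwise, take the first index $i$ at which one of the two values exceeds $k$. The preceding steps still give $|q_i-q_i'|\le1$. These values are integers, so $q$ and $q'$ both lie in $\{k,k+1\}$.
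\end{proof}

\section{Independent Examples}
\label{app:iid}

We condition on an iterate and then reveal the examples one at a time, an approach used in \cite{RRST16}.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Replacing one example changes a mean gradient by at most $2/m$. By Theorem~\ref{thm:gdp}, the reference run is $(2/\Delta)$-GDP with respect to such a replacement. Since $\Delta=24\sqrt{D\Lambda}$, part (iii) of that theorem makes it $(\varepsilon_0,e^{-\Lambda})$-DP with $\varepsilon_0=1/(8\sqrt D)$.

Fix $t$, and write $\theta=\theta_t$ and $x=x_t$. Let $g(\theta;z)$ be the clipped gradient and $p(\theta)=\E_z\,g(\theta;z)$ its population mean. Order the edges, and let $\cF_e$ be generated by $\theta$ and the earlier examples $z_{<e}$. Decompose
\[
x_e=p(\theta)+\xi_e+\nu_e,\qquad\nu_e=x_e-\E[x_e\mid\cF_e].
\]
Here $\xi_e$ is a function of $(\theta,z_{<e})$, and the $\nu_e$ are martingale differences of norm at most 2.

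\emph{The drift.} Let $S$ be the event $\|\xi_e\|>1/\sqrt D$. Define $\psi(\theta,z_{<e},z)$ to be zero outside $S$, and on $S$ to be
\[
1+\frac12\Big\langle\frac{\xi_e}{\|\xi_e\|},\,g(\theta;z)-p(\theta)\Big\rangle\in[0,2].
\]
Let $\theta'$ be the iterate obtained when $z_e$ is replaced by an independent copy. Applying the privacy bound conditionally on the examples and the copy gives
\[
\E\,\psi(\theta,z_{<e},z_e)\le e^{\varepsilon_0}\,\E\,\psi(\theta',z_{<e},z_e)+2e^{-\Lambda}.
\]
The left side is at least $(1+\frac1{2\sqrt D})\Pr[S]$. The pair $(\theta',z_{<e})$ has the law of $(\theta,z_{<e})$ and is independent of $z_e$. So the expectation on the right equals $\Pr[S]$. Since $e^{\varepsilon_0}\le1+\frac1{4\sqrt D}$, we conclude that
\[
\Pr[S]\le8\sqrt D\,e^{-\Lambda}.
\]

\emph{The martingale.} Condition on $\theta$. For a rectangular matrix $Y$, the dilation $\left(\begin{smallmatrix}0&Y\\ Y^\top&0\end{smallmatrix}\right)$ is symmetric and has largest eigenvalue $\|Y\|_{\mathrm{op}}$. By \eqref{eq:variance}, the square of the dilation of $N_e\otimes\nu_e$ is at most $9\operatorname{diag}(P_e\otimes I_d,P_e)$. These bounds sum to at most $9D\,I$. Theorem~\ref{thm:tropp} gives
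\[
\spec(\nu)\le\sqrt{72D\Lambda}
\]
except with probability $n(d+1)e^{-\Lambda}$. Applied to the dilations of the vectors $\nu_e$, it gives $\|\bar\nu\|\le\sqrt{32\Lambda/|E|}\le\sqrt{32\Lambda/D}$ except with probability $(d+1)e^{-\Lambda}$.

Suppose none of these exceptional events occurs. Since $x-\bar x=\nu-\bar\nu+(\xi-\bar\xi)$, the bound \eqref{eq:crude} gives
\[
\spec(x-\bar x)\le\sqrt{72D\Lambda}+\tfrac32\sqrt{32D\Lambda}+3\sqrt D\le\Delta.
\]
The failure probability for this $t$ is at most
\[
\big(8|E|\sqrt D+(n+1)(d+1)\big)e^{-\Lambda}\le8n^3d\,e^{-\Lambda}=\beta/T.
\]
A union bound over $t$ completes the proof.
\end{proof}

\section{Convex Losses}
\label{app:sco}

\begin{proof}[Proof of Corollary~\ref{cor:sco}]
The excess loss is always at most 2, so we may assume $d\le m^2$. Set $T=m^2$, $\beta=1/m$, $\gamma=1/2$, and $\Delta=24\sqrt{D\Lambda}$. Then $\Lambda=O(\ln n)$. Take $\sigma$ from Theorem~\ref{thm:privacy}, and put
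\[
\alpha=m^{-1/2}+\sigma\sqrt{d/T},\qquad\eta=1/(\alpha T).
\]
Note that $\eta\sqrt T=\eta T/m=1/(\alpha m)\le\alpha$. We output the average of $\theta_1,\dots,\theta_T$, or 0 if the algorithm abstains.

\emph{The reference run.} By the standard bound for projected stochastic subgradient descent, the average iterate has expected excess empirical loss at most
\[
\frac1{2\eta T}+\frac\eta2(1+d\sigma^2)\le\frac{3\alpha}2.
\]

For generalization, we repeat the stability argument of \cite{BFGT20}. Replace one example, keep the same noise, and let $u_t$ be the distance between the two iterates at time $t$. The subgradients of the unchanged losses are monotone, so
\[
u_{t+1}^2\le u_t^2+4\eta u_t/m+4\eta^2.
\]
Thus $u=\max_tu_t$ satisfies $u^2\le4\eta Tu/m+4\eta^2T$, which gives $u\le4\eta T/m+2\eta\sqrt T\le6\alpha$. Exchanging each example with an independent copy shows that the expected gap between population and empirical loss is at most $6\alpha$. The reference run therefore has expected excess population loss at most $8\alpha$.

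\emph{Parts 1 and 3.} By Theorems~\ref{thm:accuracy} and~\ref{thm:iid}, the algorithm has expected excess loss at most $8\alpha+2(2\beta+\delta)=O(\alpha)$, provided the estimator's hypotheses hold.

In part 1, we have $m\ge8kD$ for large $C$. The estimator \textsc{Mean} then gives $\sigma/\sqrt T=O(\Lambda\sqrt D/(\mu m))$.

In part 3, we have $k\le\sqrt D/16$ for large $C$. Hence $m\ge8kD$ and $b\le38$, and \textsc{Clip} gives $\sigma/\sqrt T=O(\sqrt{D\Lambda}/(\mu m))$.

\emph{Part 2.} We remove $\delta$ by mixing with a uniform distribution, as in \cite{BV18}. Let $\pi=m^{-1}(3md)^{-d}$. Run part 1 with budget $\mu/2$ and $\delta=\mu\pi/8$. The hypothesis gives $1/\mu\le m$, so $\ln(1/\delta)=O(d\ln n)$, and the requirement $m\ge8kD$ holds for large $C$.

Round each coordinate of the output toward zero to a multiple of $1/(md)$. With probability $1/m$, replace the result by a uniform point of this grid in $[-1,1]^d$. Finally, project onto $\Theta$. These steps add at most $3/m$ to the expected loss.

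Fix neighbors, and let $Y,Y'$ be the $(\mu/2)$-close variables from the definition of $(\mu/2,\delta)$-GDP. Apply the same rounding and mixing to them. Before the final projection, each grid point has probability at least $\pi$ under all four resulting distributions. Each true output therefore agrees pointwise with its counterpart up to a factor of $1+\delta/\pi\le e^{\mu/8}$.

Two distributions that agree pointwise up to a factor $e^\varepsilon$ are a common postprocessing of Bernoulli variables with parameters $p=e^\varepsilon/(1+e^\varepsilon)$ and $1-p$ \cite{KOV15}. These in turn arise by thresholding $\cN(\pm\Phi^{-1}(p),1)$ at zero. For $\varepsilon\le1/2$, we have $p\le\frac12+\frac\varepsilon4\le\Phi(\varepsilon)$, so the two distributions are $2\varepsilon$-close. By the triangle inequality, the true outputs are $(\frac\mu4+\frac\mu2+\frac\mu4)$-close, as required.
\end{proof}

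\end{document}
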